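# The Fisher Rate in Shadow Tomography: Optimal Burn-in for Single-Copy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shadow tomography with adaptive single-copy measurements, where the goal is to estimate $m$ known observables of an unknown $d$-dimensional quantum state to accuracy $\varepsilon$. As $\varepsilon\to0$, the optimal number of copies is $\Gamma/\varepsilon^2$ up to a logarithmic factor, where $\Gamma$ is a worst-case inverse Fisher information. The known protocol reaches this rate only after a burn-in of order $d^3$ copies. Chen, Gong and Zhou (2026) ask whether the dependence on the dimension is necessary.

We show that the optimal burn-in is $\min\{m,d^2\}$, up to the same logarithmic factor. We give an algorithm that uses $O\big((\Gamma/\varepsilon^2+\sqrt{k\Gamma}/\varepsilon)\log(m/\delta)\big)$ copies at every accuracy, where $k\le\min\{m,d^2\}$ is the dimension of the span of the observables. A lower bound shows that the resulting threshold, $\varepsilon\asymp\sqrt{\Gamma/\min\{m,d^2\}}$, cannot be improved. We also consider the stronger goal of matching the inverse Fisher information of the *true* state. For that goal, a burn-in of order $d^3$ is necessary, even with a constant number of observables.

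## 1 Introduction

Shadow tomography (Aaronson, 2018) is the problem of learning many expectation values of an unknown quantum state from few copies of it. When the learner has no quantum memory and must measure one copy at a time, the difficulty depends heavily on the observables. Some families require a logarithmic number of copies, while others require a number exponential in the number of qubits. One would like a protocol that is optimal for whichever family it is given.

Asymptotic statistics suggests the benchmark: choose the measurement with the best Fisher information and attain its Cramér–Rao bound. However, the best measurement depends on the unknown state, so it has to be learned. Existing optimal protocols fall into two groups:

1. Some are valid at every accuracy, but rely on the symmetry of Pauli observables (Chen, Gong and Ye, 2024).
2. Others handle arbitrary observables, but begin with tomography of the entire state (Chen, Gong and Zhou, 2026).

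On $n$ qubits, the preliminary stage of the second approach takes about $8^n$ copies, however few observables there are.

**Contributions.** We determine how many copies are needed before the Fisher rate can be attained. For the rate defined by the worst-case state, the answer is the number of linearly independent observables. This removes the dimension from the upper bound, and it also shows that the Fisher rate can understate the sample complexity by an exponential factor. For the rate defined by the true state, the answer is $d^3$, so preliminary tomography has the optimal order of cost.

### 1.1 Single-Copy Shadow Tomography

The learner knows Hermitian matrices $O_1,\dots,O_m$ on $\mathbb C^d$, not all multiples of the identity. For a Hermitian matrix $A$, write $\theta(A)=(\operatorname{tr}(AO_i))_{i\in[m]}$. The goal is to estimate $\theta(\rho)$ for an unknown state $\rho$. In each round $t=1,\dots,N$:

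1. The learner uses past outcomes and private randomness to choose a POVM $M^t=(M^t_z)_z$, that is, positive semidefinite matrices summing to $I$.
2. The learner measures a fresh copy of $\rho$ and sees outcome $z$ with probability $\operatorname{tr}(\rho M_z^t)$.

The learner then outputs $\widehat\theta$. The protocol is *$(\varepsilon,\delta)$-correct at $\rho$* if $\|\widehat\theta-\theta(\rho)\|_\infty\le\varepsilon$ with probability at least $1-\delta$. We write $N(\varepsilon,\delta)$ for the least $N$ for which some protocol is $(\varepsilon,\delta)$-correct at every state.

Adding a multiple of $I$ to an observable does not change the problem. We let $k\le\min\{m,d^2-1\}$ be the dimension of the span of the traceless parts of the $O_i$. We work with finitely many outcomes; the lower bounds extend to continuous POVMs on replacing sums by integrals.

### 1.2 Background: The Fisher Rate

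A *design* is a POVM $(M_z)$ together with vectors $f(z)\in\mathbb R^m$ such that $\sum_z f_i(z)M_z=O_i$ for all $i$. Thus $f$ is an unbiased estimator of $\theta(\rho)$ at every state. Define

$$
\Gamma(\rho)=\inf_{\text{designs}}\ \max_{i\in[m]}\operatorname{Var}_\rho(f_i),\qquad \Gamma=\sup_\rho\Gamma(\rho).
$$

Variance is concave in the state, so $\Gamma((1-s)\rho+sI/d)\ge(1-s)\Gamma(\rho)$. The supremum may therefore be restricted to states of full rank.

For a fixed POVM and a full-rank state, the least variance of a locally unbiased estimator of $\theta_i$ is the corresponding diagonal entry of the inverse Fisher information matrix. Outcome probabilities are linear in the state, so a locally unbiased estimator is unbiased everywhere. Hence $\Gamma$ is the quantity $\Gamma_\infty$ of Chen, Gong and Zhou (2026).

**Proposition 1.1** (Chen, Gong and Zhou, 2026). *For linearly independent traceless observables, constant $\delta$, and all $\varepsilon$ below a threshold that depends on the observables,*

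$$\Gamma/\varepsilon^2\ \lesssim\ N(\varepsilon,\delta)\ \lesssim\ \Gamma\log(2m)/\varepsilon^2 .$$

We call $\Gamma/\varepsilon^2$ the *Fisher rate* and $\Gamma(\rho)/\varepsilon^2$ the *state-wise Fisher rate*.

**Learning a good design.** The upper bound uses the two-step method of quantum estimation (Barndorff-Nielsen and Gill, 2000; Gill and Massar, 2000). One estimates $\rho$ to operator-norm error $O(1/d)$ and then runs the best design for the estimate. The first step costs order $d^3$ copies, so the Fisher rate is reached only when $\Gamma/\varepsilon^2\gtrsim d^3$, up to the logarithm.

Chen, Gong and Zhou point out that their threshold is inverse polynomial in $d$ even when $m=\operatorname{polylog}(d)$. They leave open whether this is "a proof artifact or fundamental" (their Section 2.3).

### 1.3 A Motivating Example

One might hope that no burn-in is needed, as is the case for Pauli observables. The following example, made rigorous in Theorem 3.1, shows why this fails.

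**Example 1.1 (Rare outcomes).** Let $P_1,\dots,P_m$ be random projectors of rank $d/q$, with $m=q^2$ and $d$ large. The matrices $P_i/q$ form a POVM up to a constant factor. At the state $I/d$, outcome $i$ has probability about $q^{-2}$. The estimator of $\operatorname{tr}(\rho P_i)$ equals about $q$ on this outcome and zero otherwise, so its variance is $O(1)$. Reweighting the POVM gives the same bound at every state, and so $\Gamma=O(1)$.

Now move mass $\varepsilon$ into the range of one unknown $P_i$. The probability of outcome $i$ rises by only about $\varepsilon/q$, and no other measurement does better on average over $i$. Detecting the change takes $q/\varepsilon=\sqrt m/\varepsilon$ copies, which exceeds the Fisher rate whenever $\varepsilon\gg m^{-1/2}$. ◁

This raises two questions.

1. Is Example 1.1 the worst case, or can the burn-in grow with the dimension when $m$ is fixed?
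2. Is there a natural goal for which the $d^3$ cost of tomography is necessary?

### 1.4 Main Results

**Upper bound.** Our first result shows that Example 1.1 is the worst case.

**Theorem 1.1** (Informal version of Theorem 2.1). *For all observables, all $\varepsilon>0$, all $\delta\in(0,1)$ and every constant $\gamma>0$,*

$$N(\varepsilon,\delta)\le\Big((2+\gamma)\frac{\Gamma}{\varepsilon^2}+O_\gamma\Big(\frac{\sqrt{k\Gamma}}{\varepsilon}\Big)\Big)\log\frac{4m}{\delta}+2 .$$

The Fisher rate is thus attained once $\Gamma/\varepsilon^2\gtrsim k$. For $m=\operatorname{polylog}(d)$, this improves the threshold exponentially.

**Lower bounds.** The threshold is optimal for every $m$ and $d$.

**Theorem 1.2** (Informal version of Corollary 3.1). *Let $\delta\le1/m$. The bound $N(\varepsilon,\delta)=O(\Gamma\log(1/\delta)/\varepsilon^2)$ holds uniformly over families of $m$ observables on $\mathbb C^d$ if and only if $\Gamma/\varepsilon^2\gtrsim\min\{m,d^2\}$.*

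The state-wise rate behaves differently.

**Theorem 1.3** (Informal version of Corollary 3.2). *For every constant $A$, there is a constant-size set of Pauli observables with the following property. Any protocol that uses $A\,\Gamma(\rho)\log(2m)/\varepsilon^2+B$ copies on all well-conditioned states must have $B=\Omega(d^3)$.*

### 1.5 Organization

Section 2 presents the algorithm, and Section 3 presents the lower bounds. Sections 4 and 5 cover related work and open problems. All proofs are in the appendix.

**Notation.** Logarithms are natural, and $c,C$ denote positive universal constants. We write $M(\rho)$ for the outcome distribution of $M$ at $\rho$. For a probability vector $w$, we set $\|v\|_w^2=\sum_iw_iv_i^2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 2 The Variance Balancing Algorithm

In this section we take the observables to be traceless.

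### 2.1 Bounded Designs

The definition of $\Gamma$ provides, for each state, a design that is good for all observables. We exchange the two roles. For each weighting of the observables, there is a design that is good on average at all states. Its estimates can also be kept bounded.

**Lemma 2.1.** *Let $\gamma\in(0,1/20]$, and let $u$ be a probability vector on $[m]$ with positive entries. There is a design $\mathsf D(u)$ such that*

$$
\sum_iu_i\operatorname{Var}_\rho(f_i)\le\frac{1+7\gamma}{1-\gamma}\,\Gamma\quad\text{for all states }\rho,\qquad\quad \max_{i,z}|f_i(z)|\le\frac{\sqrt{2k\Gamma}}{\gamma}.
$$

### 2.2 Algorithm and Sample Complexity Bound

By Lemma 2.1, the learner never needs to estimate the state. It only needs to find weights that balance the $m$ variances.

> **Algorithm 1 (Variance Balancing).** Input: $\gamma\in(0,1/20]$ and an even budget $N=2T$. Set $\beta=\gamma^3/(4k\Gamma)$.
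>
> For $t=1,\dots,T$:
> 1. Set $u^t_i\propto\exp\big(\beta\sum_{s<t}\ell_i^s\big)$, and let $(M^t,f^t)=\mathsf D(u^t)$.
> 2. Measure two copies separately with $M^t$, obtaining $z^t$ and $\tilde z^t$.
> 3. Set $\ell^t_i=\frac12\big(f_i^t(z^t)-f_i^t(\tilde z^t)\big)^2$ for all $i$.
>
> Output $\widehat\theta=\frac1N\sum_{t=1}^T\big(f^t(z^t)+f^t(\tilde z^t)\big)$.

**Theorem 2.1.** *Let $\delta\in(0,1)$ and $L=\log(4m/\delta)$. For every state $\rho$ and every even $N$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\|\widehat\theta-\theta(\rho)\|_\infty\le(1+6\gamma)\sqrt{\frac{2\Gamma L}{N}}+\frac{7\sqrt{k\Gamma}\,L}{\gamma^{3/2}N}. \tag{1}
$$

*Consequently, for every $\varepsilon>0$,*

$$
N(\varepsilon,\delta)\le\Big(\frac{2(1+6\gamma)^2\,\Gamma}{\varepsilon^2}+\frac{14\sqrt{k\Gamma}}{\gamma^{3/2}\varepsilon}\Big)L+2. \tag{2}
$$

As $\gamma\to0$, the first term of (1) becomes the usual tail bound for $m$ Gaussian estimates of variance $\Gamma/N$. The second term is of lower order once $N\gg kL/\gamma^3$.

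### 2.3 Overview of Analysis

The first part of Lemma 2.1 follows from the minimax theorem, because variance is concave in the state.

The second part uses the freedom to rescale POVM elements. Multiplying $M_z$ by $s$ and dividing $f(z)$ by $s$ preserves unbiasedness. We apply this to the outcomes with large estimates, and the second-moment bound shows that the rescaled elements sum to at most $(1+\gamma)I$. This controls a weighted Euclidean norm of $f$. Mixing the weights with a Kiefer–Wolfowitz design then controls every coordinate, at a cost of $\sqrt k$.

In Algorithm 1, $\ell_i^t$ is an unbiased estimate of the current variance for observable $i$, with range $O_\gamma(k\Gamma)$. Exponential weights therefore keeps the total variance of every observable below $(1+O(\gamma))N\Gamma+O_\gamma(k\Gamma L)$. Freedman's inequality finishes the proof.

## 3 Lower Bounds on the Burn-in

All lower bounds hold for arbitrary adaptive single-copy protocols. In particular, the estimator may be biased.

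### 3.1 The Fisher Rate

**Theorem 3.1.** *Let $d\ge2$, $m\ge1$ and $0<\varepsilon\le10^{-3}$. There is a family of at most $m$ observables on $\mathbb C^d$ with $\Gamma\le1$ such that, for all $\delta\le1/3$,*

$$
N(\varepsilon,\delta)\ge c\Big(\frac1{\varepsilon^2}+\frac{\sqrt{\min\{m,\,d/\varepsilon\}}}{\varepsilon}\Big)\log\frac1\delta .
$$

For instance, when $m=d$ and $\varepsilon$ is constant, the Fisher rate is $O(1)$ but $\Omega(\sqrt d)$ copies are needed.

To compare with Theorem 2.1, let $\mathfrak N(x,m,d,\delta)$ be the supremum of $N(\varepsilon,\delta)$ over all families of at most $m$ observables on $\mathbb C^d$ and all $\varepsilon$ with $\Gamma/\varepsilon^2\le x$.

**Corollary 3.1.** *Let $x\ge10^6$, $m\ge4$ and $\delta\le1/m$, and set $\bar k=\min\{m,d^2\}$. Then*

$$
c\Big(1+(\bar k/x)^{1/4}\Big)\ \le\ \frac{\mathfrak N(x,m,d,\delta)}{x\log(1/\delta)}\ \le\ C\Big(1+(\bar k/x)^{1/2}\Big).
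$$

*If also $m\le d\sqrt x$, then $\mathfrak N(x,m,d,\delta)=\Theta\big((x+\sqrt{mx})\log(1/\delta)\big)$.*

### 3.2 The State-wise Fisher Rate

On well-conditioned states, the two-step method achieves more than Proposition 1.1 states. We record the following consequence of that known method for comparison.

**Proposition 3.1.** *For each $\kappa\ge1$ there is a protocol with the following property. If $\rho\succeq I/(\kappa d)$, then with probability at least $1-\delta$ it returns an $\varepsilon$-accurate estimate after*

$$O\big(\lceil\Gamma(\rho)/\varepsilon^2\rceil\log(2m/\delta)+\kappa^2d^2(d+\log(1/\delta))\big)$$

*copies.*

No analogue of Theorem 2.1 holds for this rate.

**Theorem 3.2.** *Let $K\ge2$ and $d\ge K^3$ be powers of two. Let the observables be the $m=K^2-K$ non-diagonal Pauli matrices on the first $\log_2K$ qubits. Let $\varepsilon\le1/(6K)$ and $\delta\le1/3$. Suppose that a protocol with $N$ copies is $(\varepsilon,\delta)$-correct at every state satisfying $\rho\succeq I/(2Kd)$ and $\Gamma(\rho)\le9$. Then*

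$$
N\ge\min\Big\{\frac{cK\log(1/\delta)}{\varepsilon^2},\ \frac{d^3}{K^6}\Big\}.
$$

**Corollary 3.2.** *For each $A\ge2$ there is $K=O(A\log A)$ such that the following holds for the observables of Theorem 3.2 and all sufficiently large $d$. Suppose that for every $\varepsilon$ some protocol, on every $\rho\succeq I/(2Kd)$, with probability at least $2/3$ returns an $\varepsilon$-accurate estimate after at most $A\,\Gamma(\rho)\log(2m)/\varepsilon^2+B$ copies. Then $B\ge d^3/(2K^6)$.*

### 3.3 Discussion and Interpretation

In Theorem 3.2, the observables act on a small register. That register is maximally mixed, so measuring it alone gives variance of order $K$. The remaining qubits hold a classical label, and conditional on the label the small register is nearly pure. Reading the label reduces the variance to $O(1)$. However, the label is stored in an unknown basis, and we show that finding this basis, even approximately, takes order $d^3$ copies.

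This explains the difference between the two rates. To compete with $\Gamma$, the learner need only correct an imbalance among variances that it can observe. To compete with $\Gamma(\rho)$, it must discover structure in a part of the system on which the observables do not act.

## 4 Additional Related Work

**Shadow tomography.** Classical shadows (Huang, Kueng and Preskill, 2020) use one fixed design, and their guarantee depends on its worst-case variance. Chen, Gong and Ye (2024) characterize the single-copy complexity of any set of Pauli observables. The closest work is that of Chen, Gong and Zhou (2026), who also treat $\ell_p$ losses and few-copy measurements. They observe that a threshold is needed in their *lower* bound for two-copy protocols. Theorem 3.1 concerns the *upper* bound for single-copy protocols.

Protocols with entangled measurements have different rates; see Chen, Li and Liu (2024), Chen, O'Donnell, Pelecanos and Wright (2026), and Jeronimo, Huang and Liu (2026).

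**Finite-sample metrology and tomography.** It is well known that the Cramér–Rao bound can be misleading at small sample sizes (Rubio, Knott and Dunningham, 2018; Meyer et al., 2023). Chen, Huang, Li, Liu and Sellke (2023) prove that adaptive single-copy tomography needs order $d^3$ copies. Theorem 3.2 requires a separate argument, since the learner outputs only $O(K^2)$ numbers and might profit from a very weak estimate of the state.

**Techniques.** Playing exponential weights against a best response is due to Freund and Schapire (1999). Degenne, Koolen and Ménard (2019) use this idea for non-asymptotic pure exploration. Mixing with an optimal design to bound estimates is standard in linear bandits (Bubeck, Cesa-Bianchi and Kakade, 2012).

Our net argument for random projectors follows Hayden, Leung, Shor and Winter (2004). The separate treatment of the largest coordinates follows Adamczak et al. (2010). Bounding mutual information by Fisher information through a log-Sobolev inequality appears in Aras et al. (2019), and our per-copy Fisher bound is of the type proved by Gill and Massar (2000). The gain available at pure states is familiar from Fisher-symmetric measurements (Li et al., 2016).

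## 5 Discussion

The dependence on the dimension in the known threshold is an artifact for the Fisher rate and is unavoidable for the state-wise Fisher rate. Several questions remain open.

- Our bounds locate the threshold for all $m$ and $d$. Before the threshold is reached, they match only when $m\le d\sqrt{\Gamma}/\varepsilon$. What is the worst-case complexity for larger $m$?
- At constant $\delta$, our upper and lower bounds differ by the factor $\log m$ already present in Proposition 1.1. When is this factor needed?
- We treat only the $\ell_\infty$ loss. What is the optimal burn-in for $\ell_p$ losses?
- Our results concern sample complexity. For which families can the designs of Lemma 2.1 be computed and implemented efficiently?

## A Technical Tools

**Lemma A.1** (Kiefer and Wolfowitz, 1960). *For every $k$-dimensional subspace $\mathcal V\subseteq\mathbb R^m$, there is a probability vector $\nu$ with $\|v\|_\infty^2\le k\|v\|_\nu^2$ for all $v\in\mathcal V$.*

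**Lemma A.2** (Freedman, 1975). *Let $X_1,\dots,X_N$ be martingale differences with $|X_j|\le b$, and let $V$ be the sum of their conditional variances. For all $v,L>0$,*

$$\Pr\Big[\,\big|\textstyle\sum_jX_j\big|>\sqrt{2vL}+\tfrac23bL\ \text{ and }\ V\le v\Big]\le2e^{-L}.$$

**Lemma A.3** (Change of measure). *Let $\delta\le1/3$ and $\|\theta(\sigma)-\theta(\rho)\|_\infty>2\varepsilon$. A protocol that is $(\varepsilon,\delta)$-correct at both $\sigma$ and $\rho$ satisfies*

$$\sum_{t=1}^N\mathbb E_\sigma\,\mathrm{KL}\big(M^t(\sigma)\,\|\,M^t(\rho)\big)\ge\tfrac15\log(1/\delta).$$

*Proof.* By the chain rule, the left side is the KL divergence between the two laws of the transcript. The event $\|\widehat\theta-\theta(\sigma)\|_\infty\le\varepsilon$ has probability at least $1-\delta$ under $\sigma$ and at most $\delta$ under $\rho$. By data processing, the divergence is at least $\log\frac1{2.4\delta}$ (Kaufmann et al., 2016). This is at least $\frac15\log\frac1\delta$ for $\delta\le1/3$. ∎

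**Lemma A.4** (Meckes and Meckes, 2013). *Equip $\mathbb U(n)$ with Haar measure and the Frobenius metric. There is a universal constant $C_0$ such that every smooth $g$ satisfies*

$$\operatorname{Ent}(g^2)\le\frac{C_0}{n}\,\mathbb E\|\nabla g\|^2,\qquad\text{where }\operatorname{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\,\log\mathbb Eh.$$

We use two standard consequences. The first is the Poincaré inequality, $\operatorname{Var}(g)\le\frac{C_0}{2n}\mathbb E\|\nabla g\|^2$.

The second is Herbst's bound: a $\Lambda$-Lipschitz function $G$ satisfies $\Pr[G\ge\mathbb EG+y]\le e^{-ny^2/(C_0\Lambda^2)}$. Hence $\mathbb E\exp\big(\frac{n(G-\mathbb EG)_+^2}{2C_0\Lambda^2}\big)\le2$. If $G\ge0$, then $G^2\le2(\mathbb EG)^2+2(G-\mathbb EG)_+^2$. The Donsker–Varadhan inequality now gives, for every probability density $\pi$ with respect to Haar measure,

$$
\mathbb E[\pi G^2]\le2\,\mathbb E[G^2]+\frac{4C_0\Lambda^2}{n}\big(\operatorname{Ent}(\pi)+1\big). \tag{3}
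$$

## B Proofs from Section 2

By rescaling the observables, we assume $\Gamma=1$.

### B.1 Proof of Lemma 2.1

Consider the equal mixture of a top and a bottom eigenvector of $O_i$. By the law of total variance, every design has $\operatorname{Var}(f_i)\ge\frac14(\lambda_{\max}(O_i)-\lambda_{\min}(O_i))^2$ at this state. Since $\Gamma=1$ and $O_i$ is traceless, it follows that $\|O_i\|\le2$.

Let $\mathcal V=\{\theta(A):A\text{ Hermitian}\}$, which has dimension $k$. Take $\nu$ from Lemma A.1 and set $w=(1-\gamma)u+\gamma\nu$. For a design $D=(M,f)$, define

$$
S_D=\sum_z\|f(z)\|_w^2\,M_z,\qquad V_D(\rho)=\sum_iw_i\operatorname{Var}_\rho(f_i)=\operatorname{tr}(\rho S_D)-\|\theta(\rho)\|_w^2 .
$$

The function $V_D$ is continuous and concave.

**Step 1: One design for all states.** Each state lies in one of the open sets $\{\rho:V_D(\rho)<1+\gamma\}$. By compactness, finitely many designs $D_1,\dots,D_J$ cover all states. By the minimax theorem, there is a probability vector $p$ with $\sum_jp_jV_{D_j}(\rho)\le1+\gamma$ for all $\rho$. Drawing $j\sim p$ and running $D_j$ is a design $D$ with $S_D=\sum_jp_jS_{D_j}$. Thus $V_D\le1+\gamma$ everywhere.

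**Step 2: Projection.** Replace each $f(z)$ by its orthogonal projection onto $\mathcal V$ with respect to $\|\cdot\|_w$. For every Hermitian $A$, the vector $\sum_zf(z)\operatorname{tr}(AM_z)=\theta(A)$ lies in $\mathcal V$, so the result is still a design. The matrix $S_D$ can only decrease. We may therefore assume $f(z)\in\mathcal V$ for all $z$. Since $\|\theta(\rho)\|_w\le2$ for every state, we also have $S_D\preceq6I$.

**Step 3: Rescaling.** Set $R^2=3/(2\gamma)$ and $s(z)=\max\{1,\|f(z)\|_w/R\}$. The inequality $\max\{1,y\}\le1+y^2/4$ gives

$$\sum_zs(z)M_z\preceq I+\frac{S_D}{4R^2}\preceq(1+\gamma)I .$$

Define $M'_z=s(z)M_z/(1+\gamma)$ and $f'(z)=(1+\gamma)f(z)/s(z)$. Complete the POVM with one further outcome, on which $f'=0$. This is a design $D'$, and $S_{D'}\preceq(1+\gamma)S_D$. Hence

$$V_{D'}\le V_D+6\gamma\le1+7\gamma.$$

Since $u_i\le w_i/(1-\gamma)$, the first claim follows.

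For the second claim, $f'(z)\in\mathcal V$ and $\|f'(z)\|_w^2\le(1+\gamma)^2R^2\le2/\gamma$. Therefore

$$\|f'(z)\|_\infty^2\le k\|f'(z)\|_\nu^2\le\frac k\gamma\|f'(z)\|_w^2\le\frac{2k}{\gamma^2}.\qquad∎$$

### B.2 Proof of Theorem 2.1

Write $b=\sqrt{2k}/\gamma$, $\bar v=(1+7\gamma)/(1-\gamma)$ and $v^t_i=\operatorname{Var}_\rho(f^t_i)$. Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ iterations. Then

$$\mathbb E_{t-1}\ell_i^t=v_i^t,\qquad0\le\beta\ell_i^t\le2\beta b^2=\gamma,\qquad\sum_iu_i^tv_i^t\le\bar v .$$

**Step 1: The observed losses.** Let $\Phi_t=\sum_i\exp(\beta\sum_{s\le t}\ell^s_i)$. Since $e^y\le1+(1+\gamma)y$ on $[0,\gamma]$,

$$\mathbb E_{t-1}\Phi_t=\Phi_{t-1}\sum_iu_i^t\,\mathbb E_{t-1}e^{\beta\ell_i^t}\le\Phi_{t-1}\,e^{(1+\gamma)\beta\bar v}.$$

We have $\Phi_0=m$. By Markov's inequality, with probability at least $1-\delta/4$,

$$\beta\sum_t\ell_i^t\le(1+\gamma)\beta T\bar v+L\quad\text{for all }i. \tag{4}$$

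**Step 2: The true variances.** Since $e^{-y}\le1-(1-\gamma)y$ on $[0,\gamma]$, the process $\exp\big(\beta\sum_{s\le t}((1-\gamma)v_i^s-\ell^s_i)\big)$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/4$,

$$(1-\gamma)\beta\sum_tv_i^t\le\beta\sum_t\ell_i^t+L\quad\text{for all }i. \tag{5}$$

When (4) and (5) hold, the assumption $\gamma\le1/20$ gives, for all $i$,

$$2\sum_tv_i^t\le\frac{(1+\gamma)(1+7\gamma)}{(1-\gamma)^2}N+\frac{4L}{(1-\gamma)\beta}\le(1+12\gamma)N+\frac{17kL}{\gamma^3}=:v .$$

**Step 3: Concentration.** The quantity $N(\widehat\theta_i-\theta_i(\rho))$ is a sum of $N$ martingale differences bounded by $2b$, with total conditional variance $2\sum_tv_i^t$. Apply Lemma A.2 to each $i$. Outside a further event of probability $2me^{-L}=\delta/2$,

$$N\|\widehat\theta-\theta(\rho)\|_\infty\le\sqrt{2vL}+\tfrac43bL\le(1+6\gamma)\sqrt{2NL}+\Big(\sqrt{34}+\tfrac43\sqrt{2\gamma}\Big)\frac{\sqrt k\,L}{\gamma^{3/2}} .$$

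The last bracket is less than $7$, which proves (1).

For (2), write the right side of (1) as $a_1/\sqrt N+a_2/N$. Since $a_1/\sqrt N\le\varepsilon/2+a_1^2/(2\varepsilon N)$, this is at most $\varepsilon$ once $N\ge a_1^2/\varepsilon^2+2a_2/\varepsilon$. Rounding up to an even integer costs at most two copies. ∎

## C Proofs from Section 3

### C.1 A Lemma on Random Projectors

**Lemma C.1.** *Let $d\ge3$, $1\le r<d$, $q=d/r$ and $m\ge1$. There are rank-$r$ projectors $P_1,\dots,P_m$ on $\mathbb C^d$ with the following property. For any state $\omega$, set $t_i=q\operatorname{tr}(\omega P_i)-1$. Then there is a set $S\subseteq[m]$ such that $t_i>0$ on $S$ and*

$$\sum_{i\in S}t_i\le40q,\qquad\sum_{i\notin S}t_i^2\le2000\Big(q+\frac mr\Big).$$

*Proof.* Draw the $P_i$ independently from the unitarily invariant distribution, and set $T_i=qP_i-I$.

**Step 1: A tail bound.** For a fixed unit vector $\psi$, the variable $X=\langle\psi|P_i|\psi\rangle$ has law $\mathrm{Beta}(r,d-r)$. If $Y\sim\mathrm{Gamma}(d)$ is independent of $X$, then $XY\sim\mathrm{Gamma}(r)$. Jensen's inequality in $Y$ gives, for $|s|\le1/2$,

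$$\mathbb E\,e^{sr\langle\psi|T_i|\psi\rangle}=e^{-sr}\,\mathbb E\,e^{sdX}\le e^{-sr}(1-s)^{-r}\le e^{rs^2}.$$

Fix $a\in[-1,1]^m$ and take $s=\pm a_i/2$. By Markov's inequality,

$$\Pr\Big[\,\big|\textstyle\sum_ia_i\langle\psi|T_i|\psi\rangle\big|>\tfrac12\|a\|_2^2+2y/r\Big]\le2e^{-y}.$$

The unit sphere of $\mathbb C^d$ has a $\frac14$-net of size at most $9^{2d}$. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net. Take $y=5d+h$ and note that $2(81e^{-5})^d\le1/3$. We obtain

$$\Pr\Big[\,\big\|\textstyle\sum_ia_iT_i\big\|>\|a\|_2^2+20q+4h/r\Big]\le\tfrac13e^{-h}. \tag{6}$$

**Step 2: Two union bounds.** Let $J=\lfloor\sqrt r\rfloor$ and $g_s=\log(2em/s)$. We apply (6) to two families of vectors.

- For $a\in[-1,1]^m$ with $Ja\in\mathbb Z^m$, take $h=\|Ja\|_2^2+m$. The sum of $e^{-h}$ over this family is at most $(e^{-1}\sum_{j\in\mathbb Z}e^{-j^2})^m\le1$.
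- For the indicator of a set of size $s\ge1$, take $h=sg_s$. The sum of $e^{-h}$ over this family is at most $\sum_{s\ge1}2^{-s}=1$.

The total failure probability is at most $2/3$. Fix projectors for which no failure occurs. Since $t_i=\operatorname{tr}(\omega T_i)$, every state $\omega$ then satisfies

$$\sum_ia_it_i\le5\|a\|_2^2+20q+\frac{4m}r\quad\text{for all }a\text{ in the first family}, \tag{7}$$

$$\sum_{i\in S}t_i\le s\Big(1+\frac{4g_s}r\Big)+20q\quad\text{for all }S\text{ of size }s\ge1. \tag{8}$$

**Step 3: Moderate coordinates.** Set $a_i=\operatorname{sign}(t_i)\lfloor J\min\{|t_i|/10,1\}\rfloor/J$. Then $a_it_i\ge10a_i^2$, so (7) gives $\|a\|_2^2\le4q+m/r$. Also $\min\{|t_i|,10\}\le10(|a_i|+1/J)$ and $J^2\ge r/4$. Hence

$$\sum_i\min\{t_i^2,100\}\le200\Big(\|a\|_2^2+\frac{4m}r\Big)\le800q+\frac{1000m}r. \tag{9}$$

**Step 4: Large coordinates.** Relabel so that $t_1\ge\dots\ge t_m$. Let $s^*$ be the largest $s$ with $t_s\ge2+8g_s/r$, or zero if there is none, and let $S=\{1,\dots,s^*\}$. By (8),

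$$\sum_{i\in S}t_i\le\tfrac12\sum_{i\in S}t_i+20q,$$

which proves the first bound.

For $s>s^*$ we have $-1\le t_s<2+8g_s/r$. So either $|t_s|\le10$ or $0<t_s<10g_s/r$. Moreover, $\sum_sg_s^2\le m\int_0^1\log^2(2e/y)\,dy\le9m$. Together with (9), this gives

$$\sum_{i\notin S}t_i^2\le800q+\frac{1000m}r+\frac{900m}{r^2}\le2000\Big(q+\frac mr\Big).\qquad∎$$

### C.2 Proof of Theorem 3.1

It suffices to prove the bound with the larger of the two terms.

**Case 1: $\min\{m,d/\varepsilon\}\le\varepsilon^{-2}$.** Use the single observable $O=|1\rangle\langle1|-|2\rangle\langle2|$, for which $\Gamma\le1$. Compare $\sigma=\frac12(|1\rangle\langle1|+|2\rangle\langle2|)$ with $\sigma+\frac32\varepsilon O$. Both states are diagonal, so by data processing every POVM has divergence at most $-\frac12\log(1-9\varepsilon^2)\le9\varepsilon^2$. Lemma A.3 gives $N\ge\log(1/\delta)/(45\varepsilon^2)$.

**Case 2: $\min\{m,d/\varepsilon\}>\varepsilon^{-2}$.** Here $\varepsilon>1/d$. Replace $m$ by $\lfloor\min\{m,d/\varepsilon\}\rfloor$, so that $10^6\le m\le d/\varepsilon<d^2$. Set $r=\lfloor d/\sqrt m\rfloor$, so that $\sqrt m\le q\le2\sqrt m$. Take the projectors from Lemma C.1 and let $O_i=P_i/100$.

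*The Fisher rate.* For every state $\omega$, Lemma C.1 gives

$$\sum_i\operatorname{tr}(\omega P_i)^2=\frac1{q^2}\sum_i(1+t_i)^2\le\frac{2m+2(40q)^2+4000(q+m)}{q^2}\le10^4=:G_0 .$$

Let $\rho$ have full rank, and set $p_i=\operatorname{tr}(\rho P_i)>0$. By Cauchy–Schwarz, $\operatorname{tr}(\omega\sum_ip_iP_i)\le G_0$ for every state $\omega$. Hence the matrices $M_i=p_iP_i/G_0$ sum to at most $I$ and can be completed to a POVM.

Let $f_i$ equal $G_0/(100p_i)$ on outcome $i$ and zero otherwise. This is a design, and

$$\mathbb E_\rho f_i^2=\Big(\frac{G_0}{100p_i}\Big)^2\frac{p_i^2}{G_0}=1.$$

Therefore $\Gamma\le1$.

*The lower bound.* Let $\eta=500\varepsilon\le1/2$, $\sigma=I/d$ and $\rho_i=(1-\eta)\sigma+\eta P_i/r$. Then

$$\theta_i(\rho_i)-\theta_i(\sigma)=\eta(1-1/q)/100>2\varepsilon.$$

Consider any POVM $M$. Set $\mu_z=\operatorname{tr}(M_z)/d$, and let $t_i(z)$ be the quantity of Lemma C.1 for the state $M_z/\operatorname{tr}M_z$. Outcome $z$ has probability $\mu_z$ under $\sigma$ and $\mu_z(1+\eta t_i(z))$ under $\rho_i$. In particular $\sum_z\mu_zt_i(z)=0$, and so

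$$\mathrm{KL}\big(M(\sigma)\|M(\rho_i)\big)=\sum_z\mu_z\big[\eta t_i(z)-\log(1+\eta t_i(z))\big].$$

We have $y-\log(1+y)\le y$ for $y\ge0$, and $y-\log(1+y)\le y^2$ for $y\ge-1/2$. For each $z$, use the first inequality on the set $S$ from Lemma C.1 and the second off it. This gives

$$\frac1m\sum_i\mathrm{KL}\big(M(\sigma)\|M(\rho_i)\big)\le\frac{40\eta q+2000\eta^2(q+m/r)}m\le C\Big(\frac\varepsilon{\sqrt m}+\frac{\varepsilon^2\sqrt m}d\Big)\le\frac{2C\varepsilon}{\sqrt m},$$

where the last step uses $m\le d/\varepsilon$. Averaging Lemma A.3 over $i$ yields $N\ge c\sqrt m\log(1/\delta)/\varepsilon$. ∎

### C.3 Proof of Corollary 3.1

The upper bounds follow from (2) with $\gamma=1/20$, since $k\le\bar k\le m$ and $\log(4m/\delta)\le3\log(1/\delta)$. For the lower bounds, Theorem 3.1 with $\varepsilon=x^{-1/2}$ gives

$$\frac{\mathfrak N(x,m,d,\delta)}{x\log(1/\delta)}\ge c\Big(1+\min\big\{(m/x)^{1/2},\,(d^2/x)^{1/4}\big\}\Big).$$

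If $\bar k\ge x$, the minimum is at least $(\bar k/x)^{1/4}$. If $\bar k<x$, the constant term suffices. When $m\le d\sqrt x$, the minimum equals $(m/x)^{1/2}$. ∎

### C.4 Proof of Proposition 3.1

Guţă et al. (2020) show that for $\tau\le1$, the uniform POVM on $O((d+\log(1/\delta))/\tau^2)$ copies gives a Hermitian $\widehat\rho$ of unit trace with $\|\widehat\rho-\rho\|\le\tau$, with probability at least $1-\delta/2$. Taking $\tau=1/(2\kappa d)$ gives $\frac12\rho\preceq\widehat\rho\preceq\frac32\rho$.

For any two states, $\rho_1\preceq a\rho_2$ implies $\operatorname{Var}_{\rho_1}\le a\operatorname{Var}_{\rho_2}$, because $\operatorname{Var}(f_i)=\min_y\mathbb E(f_i-y)^2$. Choose a design whose variances at $\widehat\rho$ are at most $2\Gamma(\widehat\rho)$. Its variances at $\rho$ are then at most $4\Gamma(\widehat\rho)\le6\Gamma(\rho)$. Run this design on $O(\lceil\Gamma(\widehat\rho)/\varepsilon^2\rceil\log(2m/\delta))$ copies and apply median of means to each coordinate. ∎

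### C.5 Proof of Theorem 3.2

Write $\mathbb C^d=\mathbb C^K\otimes\mathbb C^n$, where $n=d/K\ge K^2$. Let $\mathcal P$ be the set of non-diagonal Pauli matrices on $\mathbb C^K$. Each $W\in\mathcal P$ has zero diagonal and exactly one nonzero entry, of modulus one, in each row and column. The observables are $W\otimes I$.

**The hard states.** Split the identity on $\mathbb C^n$ into coordinate projectors $E_1,\dots,E_K$ of rank $n/K$. For $U\in\mathbb U(n)$, let $\Pi_a=UE_aU^*$. With $\eta=3\varepsilon\le1/(2K)$, define

$$Q_U=\sum_{a=1}^K|a\rangle\langle a|\otimes\Pi_a,\qquad\rho_U=\frac{(K-1)Q_U+I/K}d,\qquad\rho_{U,W}=\rho_U+\frac\eta d\,W\otimes I .$$

The matrix $Q_U$ is a projector of rank $n$, so $\rho_U$ is a state. We have $\frac12\rho_U\preceq\rho_{U,W}\preceq\frac32\rho_U$, so all of these states dominate $I/(2Kd)$. The expectation of $W\otimes I$ is $0$ under $\rho_U$ and $3\varepsilon$ under $\rho_{U,W}$.

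**Step 1: These states have $\Gamma(\rho)\le9$.** Let $\zeta$ be uniform on $\{\pm1,\pm\mathrm i\}^K$. For a Hermitian matrix $A$ with zero diagonal,

$$\mathbb E[\zeta\zeta^*]=I,\qquad\mathbb E[(\zeta^*A\zeta)\,\zeta\zeta^*]=A,\qquad\mathbb E(\zeta^*A\zeta)^2=\|A\|_F^2 .$$

Let $D_a$ be the diagonal matrix with entry $K^{-1/2}$ at position $a$ and $1$ elsewhere. Define

$$M_{a,\zeta}=4^{-K}D_a\zeta\zeta^*D_a\otimes\Pi_a,\qquad f_W(a,\zeta)=\zeta^*D_a^{-1}WD_a^{-1}\zeta .$$

These matrices sum to $\sum_aD_a^2\otimes\Pi_a\preceq I$. Complete the POVM with an outcome on which $f=0$. By the second identity, $\sum_{a,\zeta}f_W(a,\zeta)M_{a,\zeta}=W\otimes I$, so this is a design.

The state $\rho_U$ is block diagonal in the first register, which gives

$$\operatorname{tr}(\rho_UM_{a,\zeta})=4^{-K}\sum_{j=1}^K(D_a^2)_{jj}\,\frac{(K-1)\mathbf 1\{j=a\}+1/K}{K^2}\le4^{-K}\frac2{K^2}.$$

Also $\|D_a^{-1}WD_a^{-1}\|_F^2=(K-2)+2K\le3K$. Summing over $a$ and $\zeta$, we get

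$$\mathbb E_{\rho_U}f_W^2\le K\cdot\frac2{K^2}\cdot3K=6\quad\text{for every }W\in\mathcal P.$$

Hence $\Gamma(\rho)\le9$ for every state $\rho\preceq\frac32\rho_U$. The protocol must therefore be correct at all of the hard states.

**Step 2: Information about the observables.** Refining a POVM only adds information, so we may assume that every element has rank one. The bounds in Steps 2–4 hold conditionally on the protocol's private randomness, so we treat its choices as deterministic.

Write $M_z=d\mu_z\psi_z\psi_z^*$ with unit vectors $\psi_z$. Then $\sum_z\mu_z\psi_z\psi_z^*=I/d$ and $\sum_z\mu_z=1$. Under $\rho_U$, outcome $z$ has probability $\mu_z\lambda_z(U)$, where

$$\lambda_z(U)=(K-1)\langle\psi_z|Q_U|\psi_z\rangle+1/K .$$

Define $G_M(U)=\big(\sum_z\mu_z(\lambda_z(U)-1)^2\big)^{1/2}$.

Expanding the reduced state of a unit vector $\psi$ in the Pauli basis gives $\sum_{W\in\mathcal P}\langle\psi|W\otimes I|\psi\rangle^2\le K-1$. Also, $\lambda\ge1/K$ implies $1/\lambda\le2+4K(\lambda-1)^2$. Using $\mathrm{KL}\le\chi^2$ and $\rho_{U,W}\succeq\frac12\rho_U$, we obtain

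$$\frac1{|\mathcal P|}\sum_{W\in\mathcal P}\mathrm{KL}\big(M(\rho_U)\|M(\rho_{U,W})\big)\le\frac{2\eta^2}K\sum_z\frac{\mu_z}{\lambda_z(U)}\le\frac{2\eta^2}K\big(2+4K\,G_M(U)^2\big). \tag{10}$$

It remains to show that the protocol cannot make $G_M(U)$ large. From now on $U$ is Haar distributed, and the protocol is run on $\rho_U$.

**Step 3: Information about $U$.** Let $H$ be Hermitian with $\|H\|_F=1$. Along the curve $e^{\mathrm isH}U$, the derivative of $\langle\psi|Q_U|\psi\rangle$ is $\mathrm i\langle\psi|[I\otimes H,Q_U]|\psi\rangle$. Its absolute value is at most $2\|Q_U\psi\|=2\langle\psi|Q_U|\psi\rangle^{1/2}$. Hence

$$\|\nabla\lambda_z(U)\|^2\le4K\lambda_z(U). \tag{11}$$

Let $\lambda^s$ be the function $\lambda_z$ for the outcome observed in round $s$. After $t$ rounds, the posterior density of $U$ is $\pi_t\propto\prod_{s\le t}\lambda^s$. Apply Lemma A.4 to $\sqrt{\pi_t}$ and average over the history:

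$$\mathbb E\operatorname{Ent}(\pi_t)\le\frac{C_0}{4n}\,\mathbb E\Big\|\sum_{s\le t}\nabla\log\lambda^s(U)\Big\|^2 .$$

On the right, the expectation is over the joint law of $U$ and the history.

Given $U$, the summands are martingale differences, because $\sum_z\mu_z\nabla\lambda_z=\nabla1=0$. By (11), each has conditional second moment $\sum_z\mu_z\|\nabla\lambda_z\|^2/\lambda_z\le4K$. Therefore

$$\mathbb E\operatorname{Ent}(\pi_t)\le C_0Kt/n. \tag{12}$$

**Step 4: From information about $U$ to $G_M$.** Fix a POVM $M$. The Haar average of $Q_U$ is $I/K$, so each $\lambda_z$ has Haar mean one. The Poincaré inequality and (11) then give $\mathbb E_{\mathrm{Haar}}G_M^2\le2C_0K/n$.

For Hermitian $A$, we have $\sum_z\mu_z\langle\psi_z|A|\psi_z\rangle^2\le\sum_z\mu_z\langle\psi_z|A^2|\psi_z\rangle=\|A\|_F^2/d$. In addition,

$$\|Q_U-Q_{U'}\|_F^2\le4\sum_a\|(U-U')E_a\|_F^2=4\|U-U'\|_F^2 .$$

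So $G_M$ is $\Lambda$-Lipschitz with $\Lambda^2=4K^2/d=4K/n$.

The POVM $M^t$ is determined by the first $t-1$ outcomes. Apply (3) with $\pi=\pi_{t-1}$ and $G=G_{M^t}$, average over the history, and use (12):

$$\mathbb E\,G_{M^t}(U)^2\le\frac{4C_0K}n+\frac{16C_0K}{n^2}\Big(1+\frac{C_0Kt}n\Big)\le C\Big(\frac Kn+\frac{K^2t}{n^3}\Big). \tag{13}$$

**Completing the proof.** Suppose that $N\le d^3/K^6=n^3/K^3$. Since $n\ge K^2$, the right side of (13) is at most $2C/K$ for all $t\le N$. Apply Lemma A.3 to each pair $(\rho_U,\rho_{U,W})$, and average over $U$ and $W$. By (10),

$$\tfrac15\log(1/\delta)\le N\cdot\frac{18\varepsilon^2}K\,(2+8C).$$

Hence $N\ge cK\log(1/\delta)/\varepsilon^2$. ∎

### C.6 Proof of Corollary 3.2

Let $c$ be the constant in Theorem 3.2. Let $K\ge2$ be the least power of two with $cK\log3\ge18A\log(2K^2)$, so that $K=O(A\log A)$. Choose $\varepsilon$ by $cK\log3/\varepsilon^2=d^3/K^6$. For large $d$ we have $\varepsilon\le1/(6K)$.

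Stop the protocol after $\lfloor9A\log(2m)/\varepsilon^2+B\rfloor$ copies. The stopped protocol satisfies the hypothesis of Theorem 3.2 with $\delta=1/3$. Therefore

$$\frac{d^3}{K^6}\le\frac{9A\log(2m)}{\varepsilon^2}+B\le\frac{d^3}{2K^6}+B.\qquad∎$$
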